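# Whitening, Monotonicity and Double Descent in the Marginal Likelihood of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal likelihood of an optimally regularized Gaussian process is known to improve with the input dimension when the inputs are white and the labels are independent noise. We ask how much whitening this requires. For the linear kernel, with covariates added in random order, we let the labels depend on the inputs in any way, provided that no single covariate is decisive. The tuned marginal likelihood is then asymptotically monotone whenever the input covariance has *condition number at most 2*, and this constant is sharp. For white inputs, and for any well-scaled dataset after a random rotation, we find the exact gain per covariate. For noise labels we characterize the monotone spectra, and the sharp threshold rises to an explicit constant near 74.8. Finally, whitening does not suffice for a fixed nonlinear kernel: the optimally regularized Bayes free energy then exhibits *double descent*.

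## 1 Introduction

The marginal likelihood is the usual criterion for comparing Gaussian process (GP) models, and it is expected to penalize unnecessary covariates. Hodgkinson et al. (2023) showed that tuning can reverse this expectation. When the dimension and the sample size grow proportionally, the optimally regularized Bayes free energy decreases with the dimension.

Their theorem concerns white inputs and labels independent of them, and it requires nonlinear kernels to be rescaled with the regularization parameter. Their experiments suggest a wider but conditional phenomenon. Whitened benchmarks with informative labels give monotone curves, while ill-conditioned inputs can give non-monotone ones. This raises a quantitative question: *how close to white must the inputs be?* Our answers are summarized below and in Table 1.

- ***Monotonicity.*** *For the linear kernel, condition number 2 is the exact threshold below which more covariates help, whatever diffuse signal the labels carry. For noise labels the threshold is about 74.8. After a random rotation there is no threshold.*
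- ***Double Descent.*** *For a fixed nonlinear kernel, the tuned free energy rises to a single peak and then falls, even for white inputs and noise labels.*

| Kernel | Labels | Inputs | Tuned free energy |
|---|---|---|---|
| Linear | Diffuse | Random order | Monotone if $r\le2$; sharp (Thm. 1) |
| Linear | Arbitrary | Random rotation | Monotone, with exact slope (Thm. 2) |
| Linear | Noise | Fixed limiting spectrum | Monotone if $r\le r_*$; sharp (Thm. 3) |
| Fixed nonlinear | Noise | White | Double descent (Thm. 4) |

*Table 1. Asymptotic behavior in the input dimension. Here $r$ bounds the condition number of the covariance.*

## 2 Background

### 2.1 Marginal Likelihood

Let $K$ be the Gram matrix of $n$ inputs, and let $Y\in\mathbb R^n$ be the labels. With regularization $\lambda\in(0,\infty]$ and temperature (noise variance) $\gamma>0$, the **Bayes free energy** is the negative log marginal likelihood
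$$\mathcal F=\tfrac12Y^\top(\lambda^{-1}K+\gamma I)^{-1}Y+\tfrac12\log\det\big(2\pi(\lambda^{-1}K+\gamma I)\big).$$
Fix a nonempty compact set $\Gamma\subset(0,\infty)$. The **tuned free energy** $\mathcal F^*$ is the minimum of $\mathcal F$ over $\lambda$ and $\gamma\in\Gamma$, computed on the observed data. A single point $\Gamma$ gives a fixed temperature, and an interval allows both hyperparameters to be tuned.

### 2.2 Bayesian Linear Regression

Let $X\in\mathbb R^{n\times D}$, and let $A_d$ consist of the first $d$ columns of $X/\sqrt n$. For the kernel $x^\top x'/d$ on these covariates, setting $t=n/(d\lambda\gamma)$ gives
$$\mathcal F_d(t,\gamma)=\tfrac1{2\gamma}Y^\top(I+tA_dA_d^\top)^{-1}Y+\tfrac12\log\det(I+tA_d^\top A_d)+\tfrac n2\log(2\pi\gamma).\tag1$$
The **effective number of parameters** is
$$N_d(t)=d-\operatorname{tr}(I+tA_d^\top A_d)^{-1}.$$
We write $\mathcal F_d^*$ for the tuned free energy, and $N_d^*$ for the value of $N_d$ at any minimizer. Throughout, $p(u)=u/(1+u)$.

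## 3 Related Work

**Free energy curves.** The closest result is Theorem 1 of Hodgkinson et al. (2023), proved by differentiating a closed-form limit. An earlier statistical mechanics analysis is due to Bruce and Saad (1994). Wilson et al. (2026) derive limiting free energies for conjugate and neural tangent kernels and study their descent curves. Our Theorems 1 and 2 need no model for the labels, and the free energy need not have a limit.

**Optimal regularization and random projections.** Monotonicity of tuned *test error* was studied by Nakkiran et al. (2021) and, for a deterministic estimate of random feature risk, by Simon et al. (2024). LeJeune et al. (2022) show that a random projection acts as additional ridge regularization. Zavatone-Veth and Pehlevan (2021) show that averaging over a Gaussian linear layer gives a scale mixture of GPs. Both facts suggest that random projection should not improve a tuned marginal likelihood. Theorem 2 gives its exact cost.

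**Tools.** We combine two classical identities: the evidence equation of MacKay (1992), and the formula for deleting a basis function used by Tipping and Faul (2003). The random matrix limits in Appendix B are also classical (Silverstein, 1995; Tulino and Verdú, 2004; Hachem et al., 2007). We prove the forms we need.

## 4 Monotonicity for General Labels

In this section the kernel is linear and $D/n\to c_0\in(0,\infty)$. The columns of $X$ are placed in a uniformly random order, independently of the data.

**Assumption.** $X=Z\Sigma^{1/2}$, where the entries of $Z$ are iid from a fixed subgaussian law with mean zero and variance one, and $I\preceq\Sigma\preceq rI$. For some constant $C$, $\|Y\|^2\le Cn$ with probability tending to one.

We call the labels **diffuse** if the untuned curves have no jumps of order $n$. That is, for all $t,\epsilon>0$,
$$\max_{\epsilon n\le k\le D}|\mathcal F_k(t,1)-\mathcal F_{k-1}(t,1)|=o_P(n).$$
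The gain per covariate is described by
$$\psi_r(x)=\frac12\left[x+\frac{x^2}{r(1-x)}+\log(1-x)\right]=\frac12\sum_{i\ge2}\Big(\frac1r-\frac1i\Big)x^i.$$
The series shows that $\psi_r$ is positive and convex on $(0,1)$ exactly when $r\le2$.

**Theorem 1 (Sharp Threshold).** *Under the Assumption, the following hold.*

*(a) If $r\le2$ and the labels are diffuse, then for each $\epsilon>0$, uniformly over $\epsilon n\le d\le d'\le D$,*
$$\mathcal F_d^*-\mathcal F_{d'}^*\ \ge\ \sum_{k=d+1}^{d'}\psi_r(N_k^*/k)+o_P(n).\tag2$$
*In particular, the tuned free energy is **monotone decreasing** up to $o_P(n)$.*

*(b) If $r=1$ and the labels are diffuse, then (2) is an equality.*

*(c) For every $r>2$ and every $\Gamma$, there are constants $0<c<c_0$, Gaussian inputs and diffuse labels for which $n^{-1}(\mathcal F_D^*-\mathcal F^*_{\lfloor cn\rfloor})$ converges in probability to a positive number.*

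For white inputs, then, the slope of the curve depends on the labels and the temperature only through $N_k^*/k$. The same law holds for unwhitened data in generic coordinates.

**Theorem 2 (Random Rotation).** *Let $(X,Y)$ be deterministic. Suppose that, for a constant $B$, $\|X\|_{\rm op}^2+\|Y\|^2\le Bn$ and at least $n/B$ singular values of $X$ exceed $\sqrt{n/B}$. Let $U$ be a Haar orthogonal $D\times D$ matrix. Then the data $(XU,Y)$ satisfy (2) with $r=1$ and with equality.*

**Discussion of assumptions.** Lemma 4 shows that the labels are diffuse in each of the following cases.

1. Given $X$, the vector $Y$ is centered Gaussian with covariance of norm $o_P(n/\log n)$. This includes pure noise and random effects models.
2. $\Sigma$ is diagonal and $Y_i=g_n(X_i,\varepsilon_i)$, where $\varepsilon$ is independent of $X$ and $g_n$ is $\ell_n$-Lipschitz in each covariate, with $\ell_n\to0$. This includes Lipschitz multi-index models with delocalized directions.

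Diffuseness cannot be dropped from Theorem 1. If $Y$ equals one covariate, the curve can rise after that covariate enters (Appendix C).

The constant 2 is sharp over all diffuse labels. The example in (c) has a label component orthogonal to the columns of $X$. At fixed temperature this component can be removed, leaving an iid linear model with label variance below $\gamma$. Narrower classes of labels can tolerate more anisotropy, as we show next.

## 5 Anisotropy and Double Descent for Noise Labels

We now take $Y\sim\mathcal N(0,I)$ independent of $X$, and fix $\gamma\in(0,1)$. The inputs satisfy the Assumption, $d/n\to c$, and their covariance spectrum converges to a distribution $H$ that does not depend on $c$. This occurs, for example, when independent covariates of unequal variance are added in random order. Appendix B shows that $n^{-1}\mathcal F^*$ converges in probability to a limit $f_\gamma(c)$.

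Define
$$\theta_\pm(u)=(1+u)\left(1\pm\sqrt{1-\tfrac{\log(1+u)}u}\right),\qquad r_*=\inf\left\{\frac vu:\ u,v>0,\ \theta_-(v)>\theta_+(u)\right\}.$$
We prove that $50\le r_*<75$. Numerical evaluation gives $r_*\approx74.8$.

**Theorem 3 (Monotone Spectra).** *For the linear kernel, let $L(s)=\int\log(1+s\sigma)\,\mathrm dH(\sigma)$.*

*(a) If $x\mapsto\log L(e^x)$ is concave, then $f_\gamma$ is strictly decreasing for every $\gamma\in(0,1)$. Otherwise, there are $c<c'$ such that $f_\gamma(c)<f_\gamma(c')$ for all sufficiently small $\gamma$.*

*(b) Concavity holds for every $H$ supported in $[1,r]$ if and only if $r\le r_*$.*

*(c) Concavity also holds for $H=\frac12(\delta_1+\delta_{100})$.*

Up to scale, (c) is the ill-conditioned example of Hodgkinson et al. (2023, Appendix A), where non-monotone curves were observed at low temperatures. Its limiting curve is in fact monotone once $\lambda$ is optimized for that spectrum.

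Now let $\Sigma=I$, and consider a positive semidefinite kernel that does not depend on $\lambda$, of one of two types.

- **Inner product:** $\kappa(x^\top x'/d)$ with $\kappa\in C^3(\mathbb R)$. Set $\alpha=\kappa'(0)$ and $\beta=\kappa(1)-\kappa(0)-\kappa'(0)$.
- **Radial:** $\kappa(\|x-x'\|^2/d)$ with $\kappa\in C^3(0,\infty)$. Set $\alpha=-2\kappa'(2)$ and $\beta=\kappa(0)+2\kappa'(2)-\kappa(2)$.

Both constants are positive for the Gaussian, Matérn and exponential kernels.

**Theorem 4 (Double Descent).** *Suppose that $\alpha,\beta>0$. For every $\gamma\in(0,1)$, there is $c_\gamma\in(0,\infty)$ such that $f_\gamma$ is **strictly increasing** on $(0,c_\gamma]$ and **strictly decreasing** on $[c_\gamma,\infty)$. It tends to $\frac12\log(2\pi e)$ at both ends. With $\varrho=\beta/\alpha$,*
$$\lim_{\gamma\to0^+}c_\gamma=\frac1{\varrho s_*+p(s_*)},\qquad s_*=\operatorname*{argmax}_{s>0}\frac{\log(1+s)-p(s)}{\varrho s+p(s)}.$$

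This is double descent in the sense of Hodgkinson et al. (2023). Their monotonicity theorem assumes that $\beta$ is proportional to $\lambda$, and their simulations suggested that this assumption could be removed. Theorem 4 shows that it cannot. The peak is easy to miss: for the kernel $\exp(-\|x-x'\|^2/d)$, its limiting position is $c\approx0.15$.

## 6 Conclusion

Monotonicity of the tuned marginal likelihood does not rely on uninformative labels. It follows from the evidence equation whenever the data determine all regression coefficients about equally well. Our results are asymptotic, but they suggest three practical lessons.

- **Approximate whitening is enough** for the linear kernel, and a random rotation can replace it.
- **A rising marginal likelihood need not indicate signal.** Noise and informative labels obey the same slope law.
- **Tuning the regularization does not remove double descent** from the free energy of a fixed nonlinear kernel.

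## Appendix A. Deleting a Covariate

Constants $C$ may change from line to line and never depend on $n$. For $A=A_k$, write
$$G=(I+tA^\top A)^{-1},\qquad w=\sqrt{t/\gamma}\,GA^\top Y,\qquad p_j=1-G_{jj},\qquad u_j=\frac{p_j}{1-p_j}.$$
Then $N_k=\sum_jp_j$ and $\|\sqrt t\,GA^\top\|_{\rm op}\le\frac12$.

**Lemma 1.** *Deleting covariate $j$ changes $2\mathcal F_k$ by $(1+u_j)w_j^2+\log(1-p_j)$. Moreover, $2t\,\partial_t\mathcal F_k=N_k-\|w\|^2$.*

*Proof.* Put $z=\sqrt{t/\gamma}\,A^\top Y$. By the Woodbury identity,
$$2\mathcal F_k=\|Y\|^2/\gamma-z^\top Gz-\log\det G+n\log(2\pi\gamma).$$
By block inversion, deleting $j$ reduces $z^\top Gz$ by $(Gz)_j^2/G_{jj}$ and multiplies $\det G^{-1}$ by $G_{jj}$. The second identity follows by differentiating (1). ∎

**Proposition 1.** *Let $(X,Y)$ be any random data with $D=O(n)$ and columns in random order. Fix $\epsilon>0$ and $r\in[1,2]$, and put $k_0=\lceil\epsilon n\rceil$. Suppose that the labels are diffuse and that:*

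*(i) for some $B$, with probability tending to one, $\|X\|_{\rm op}^2+\|Y\|^2\le Bn$ and $A_{k_0}^\top A_{k_0}$ has at least $n/B$ eigenvalues above $1/B$;*

*(ii) for each $t>0$, $\max_{k\ge k_0}(\max_ju_j-r\min_ju_j)_+\to0$ in probability.*

*Then (2) holds, with equality if $r=1$.*

*Proof.* All dimensions below lie in $[k_0,D]$. By (i) and interlacing, with probability tending to one,
$$2\mathcal F_k(t,\gamma)-2\mathcal F_k(0,\gamma)\ge\tfrac nB\log(1+t/B)-Bn/\gamma.$$
Hence all minimizers have $t<T$ for some constant $T\ge2$. They satisfy $t\,\partial_t\mathcal F_k=0$.

We restrict all expectations to the event $\|X\|_{\rm op}^2+\|Y\|^2\le Bn$, which does not depend on the order. Define
$$\xi_k=\mathcal F_{k-1}-\mathcal F_k,\qquad\Delta_k=\frac1{2k}\sum_{j=1}^k\big[(1+u_j)w_j^2+\log(1-p_j)\big].$$
For $t\le T$ we have $(1+TB)^{-1}I\preceq G\preceq I$, and the first two derivatives of $G$ are bounded. Consequently $u_j$, $\Delta_k$, $\mathcal F_k/n$ and $\partial_t\mathcal F_k/n$ are uniformly bounded and Lipschitz on $[0,T]\times\Gamma$.

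*Step 1: averaging over the order.* Condition on the data and on the covariates in positions $k+1,\dots,D$. The covariate in position $k$ is uniform among the rest. By Lemma 1, $\xi_k$ has conditional mean $\Delta_k$, and $\mathbb E|\xi_k|\le C$.

Thus $M_d=\sum_{k>d}(\xi_k-\Delta_k)$ is a martingale as $d$ decreases. Davis's inequality and Cauchy–Schwarz give
$$\mathbb E\max_d|M_d|\le C\,\mathbb E\Big(\sum_k(\xi_k-\Delta_k)^2\Big)^{1/2}\le C\sqrt n+C\Big(\mathbb E\max_k|\xi_k|\cdot\mathbb E\sum_k|\xi_k|\Big)^{1/2}.$$
Diffuseness extends to every $\gamma$ by Lemma 1, since the logarithmic term is bounded. As $|\xi_k|\le Cn$, it gives $\mathbb E\max_k|\xi_k|=o(n)$. The right side is therefore $o(n)$.

Let $\eta$ be the supremum over $[0,T]\times\Gamma$ of $n^{-1}\max_d|M_d|$ plus the quantity in (ii). A finite net and the Lipschitz bounds show that $\eta\to0$ in probability.

*Step 2: the mean cost of a deletion.* Let $\underline u=\min_ju_j$, so that $\underline u\ge(u_j-\eta)/r$ for all $j$. By Lemma 1,
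$$2k\Delta_k\ge(1+\underline u)\Big(\sum_jp_j-2t\,\partial_t\mathcal F_k\Big)+\sum_j\log(1-p_j)\ge2\sum_j\psi_r(p_j)-k\eta-C|t\,\partial_t\mathcal F_k|.$$
Since $\psi_r$ is convex,
$$\Delta_k\ge\psi_r(N_k/k)-C\eta-C|t\,\partial_t\mathcal F_k|/n.\tag3$$
If $r=1$, all the $u_j$ are within $\eta$ of one another, and all the $p_j$ are within $\eta$ of $N_k/k$. The same error terms then bound $|\Delta_k-\psi_1(N_k/k)|$.

*Step 3: retuning.* Fix a small $\delta>0$ and put $h=\lceil\delta n\rceil$. For $|i-k|\le h$, Step 1 gives
$$\sup_{[0,T]\times\Gamma}|\mathcal F_i-\mathcal F_k|\le C(\delta+\eta)n.\tag4$$
On $[0,T]$, Taylor's theorem gives $\|f'\|_\infty\le2\|f\|_\infty/x+x\|f''\|_\infty/2$ for $0<x\le1$. Taking $x=\sqrt{\delta+\eta}$, we obtain
$$|\partial_t\mathcal F_i-\partial_t\mathcal F_k|\le Cn\sqrt{\delta+\eta}.$$
Also $|N_i-N_k|\le h$, by interlacing.

Evaluate (3) for each such $i$ at the minimizer of $\mathcal F_k$. This gives $\Delta_i\ge\psi_r(N_k^*/k)-C\sqrt{\delta+\eta}$. Using that minimizer as a candidate in dimension $k+h$,
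$$\mathcal F_k^*-\mathcal F_{k+h}^*\ge h\,\psi_r(N_k^*/k)-Ch\sqrt{\delta+\eta}-2\eta n.$$
Sum over $d\le k\le d'-h$ and divide by $h$. By (4), the left side is $\mathcal F_d^*-\mathcal F_{d'}^*+O((\delta+\eta)n)$. This proves (2) with error at most $Cn(\sqrt{\delta+\eta}+\eta/\delta)$. When $d'-d<h$, the same bound follows directly from (4). Now let $n\to\infty$ and then $\delta\to0$.

If $r=1$, use the minimizer as a candidate in dimension $k-h$ instead. The two-sided form of (3) gives
$$\mathcal F^*_{k-h}-\mathcal F_k^*\le h\,\psi_1(N_k^*/k)+Ch\sqrt{\delta+\eta}+2\eta n,$$
and the same summation proves the reverse inequality. ∎

## Appendix B. Random Matrix Estimates

The Assumption is in force throughout this appendix. In Lemmas 2 and 3, $A$ consists of any $d$ fixed columns of $X/\sqrt n$, and $\Sigma_d$ is the covariance of those covariates.

**Lemma 2 (Resolvent).** *For each $t>0$, there is a deterministic $s\in(0,t]$ such that, uniformly over the choice of columns and over unit vectors $v$,*
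$$\big\|v^\top\big(G-(I+s\Sigma_d)^{-1}\big)v\big\|_{L^8}+\big\|N_d/n-(1-s/t)\big\|_{L^2}\le Cn^{-1/2}.$$

*Proof.* Let $x_i$ be the rows of $\sqrt nA$, and let $G_i$ be $G$ with row $i$ omitted. Put $z_i=\frac tnx_i^\top G_ix_i$, $z=\mathbb Ez_1$, $s=t/(1+z)$ and $R=(I+s\Sigma_d)^{-1}$. Then
$$G_i-G=\frac tn\frac{G_ix_ix_i^\top G_i}{1+z_i},\qquad Gx_i=\frac{G_ix_i}{1+z_i}.$$
For fixed unit vectors $v,v'$, subgaussianity gives $\|v^\top(G_i-G)v'\|_{L^8}\le C/n$. Also $|\operatorname{tr}\Sigma_d(G_i-G)|\le r$. Expose the rows one at a time. By Burkholder's inequality, $v^\top Gv$ and $n^{-1}\operatorname{tr}\Sigma_dG$ are within $Cn^{-1/2}$ of their means in $L^8$.

The conditional variance of $z_i$ given $G_i$ is at most $C\|G_i\|_F^2/n^2$. It follows that $\|z_i-z\|_{L^2}\le Cn^{-1/2}$. Since $N_d=\sum_ip(z_i)$ and $p(z)=1-s/t$, this proves the bound for $N_d$.

Finally, the identity $R-G=G(\frac tn\sum_ix_ix_i^\top-s\Sigma_d)R$ gives
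$$\mathbb Ev^\top(R-G)v=t\,\mathbb E\Big[v^\top G_1x_1\,x_1^\top Rv\Big(\frac1{1+z_1}-\frac1{1+z}\Big)\Big]+s\,\mathbb Ev^\top(G_1-G)\Sigma_dRv.$$
Both terms are $O(n^{-1/2})$. ∎

For $\varrho\ge0$, extend the definition of $L$ by setting
$$L(s)=\varrho s+\int\log(1+s\sigma)\,\mathrm dH(\sigma),\qquad a(s)=sL'(s),\qquad\varphi(q)=-\log(1-q)-q.$$
The relations $q=c\,a(s)$ and $t=s/(1-q)$ define an increasing bijection between $\{s\ge0:c\,a(s)<1\}$ and $\{t\ge0\}$.

**Lemma 3 (Trace and Log-Determinant).** *Suppose that $d/n\to c$ and that the spectral distribution of $\Sigma_d$ tends to $H$. Let $\tilde G=(I+tAA^\top+tc\varrho I)^{-1}$. Then, in probability,*
$$n^{-1}\operatorname{tr}\tilde G\to1-q,\qquad-n^{-1}\log\det\tilde G\to cL(s)+\varphi(q).$$

*Proof.* First let $\varrho=0$. Lemma 2 approximates $N_d/n$ both by $1-s/t$ and by $n^{-1}\operatorname{tr}(I-R)$. Its parameter $s$ therefore converges to the unique solution of $s/t=1-c\,a(s)$. Since $\operatorname{tr}\tilde G=n-N_d$, the trace limit follows. For $\varrho>0$, factor out $1+tc\varrho$ and apply this result at $t/(1+tc\varrho)$.

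The derivative of $-\log\det\tilde G$ is $(n-\operatorname{tr}\tilde G)/t$, which is at most $\operatorname{tr}AA^\top+nc\varrho$. By dominated convergence, the second limit is $\int q\,\mathrm dt/t$. Substitute $\mathrm dt/t=\mathrm ds/s+\mathrm dq/(1-q)$. ∎

The quadratic and determinant terms of the free energy are each monotone in $t$. In our applications their limits are continuous, so convergence is locally uniform. The determinant limit also diverges as $t\to\infty$. We may therefore exchange the limit with minimization.

For the kernels of Theorem 4, Theorems 2.1 and 2.2 of El Karoui (2010) state that $K-\alpha XX^\top/d-\beta I$ is a matrix of bounded rank plus a matrix of operator norm $o_P(1)$. The eigenvalues of $K$ lie in $[0,\operatorname{tr}K]$, and $\operatorname{tr}K=O_P(n)$. By Weyl's inequalities, Lemma 3 then applies to $(I+K/(\lambda\gamma))^{-1}$, with $H=\delta_1$, $\varrho=\beta/\alpha$ and $t=\alpha/(c\lambda\gamma)$.

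For noise labels, the quadratic form in $Y$ differs from the trace by $O_P(\sqrt n)$. Define $\omega$ on $(0,a(\infty))$ by $\omega(a(s))=L(s)/a(s)-1$, and put $\omega(0)=0$. For both linear and nonlinear kernels, we obtain
$$2f_\gamma(c)=\log(2\pi e)+\min_{0\le q<\min(1,\,c\,a(\infty))}\Big\{\frac{1-q}\gamma-1-\log\frac{1-q}\gamma+q\,\omega(q/c)\Big\}.\tag5$$
The expression in braces has derivative $1-1/\gamma<0$ at zero, so every minimizer is positive.

The first three terms in braces have a nonnegative sum, which vanishes at $q=1-\gamma$. If $1/c<a(\infty)$, this choice bounds the minimum as $\gamma\to0^+$, and so forces every minimizer to tend to 1. Hence
$$\lim_{\gamma\to0^+}2f_\gamma(c)=\log(2\pi e)+\omega(1/c)\qquad\text{if }1/c<a(\infty).\tag6$$

**Lemma 4.** *The two classes of labels listed in Section 4 are diffuse.*

*Proof.* Condition on the order and take $\gamma=1$. By Lemma 1, it suffices to show that the last coordinate $w_k$ in dimension $k$ is $o_P(\sqrt n)$, uniformly in $k$.

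In the first case, $w_k$ is conditionally Gaussian given $X$, with variance $o_P(n/\log n)$ uniformly in $k$. A union bound applies.

In the second case, let $v$ be the last column of $A_k$. The Sherman–Morrison formula gives
$$|w_k|\le\sqrt t\,|v^\top(I+tA_{k-1}A_{k-1}^\top)^{-1}Y|.$$
Setting covariate $k$ to zero inside $g_n$ changes $Y$ by at most $\ell_n\|X\|_{\rm op}=o_P(\sqrt n)$. After this change, $v$ is independent of the other factors. The product is then conditionally subgaussian, with variance proxy $O_P(1)$ uniformly in $k$, so its maximum is $O_P(\sqrt{\log n})$. ∎

## Appendix C. Proofs of Main Results

We use Theorem 5.39 of Vershynin (2012). If an $m\times k$ matrix has independent isotropic subgaussian rows, its singular values are within $C\sqrt k+x$ of $\sqrt m$, with probability at least $1-2e^{-x^2/C}$.

**Proof of Theorem 1(a) and (b).** We verify the hypotheses of Proposition 1, conditionally on the order. For (i), apply the singular value bound to $Z$ and to $\sqrt nA_k\Sigma_k^{-1/2}$, where $k=\lfloor\epsilon'n\rfloor$ and $\epsilon'\le\epsilon$ is small.

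For (ii), apply Lemma 2 to coordinate vectors. A fixed deviation has probability $O(n^{-4})$, and there are $O(n^2)$ pairs $(j,k)$. The diagonal entries of $(I+s\Sigma_k)^{-1}$ lie in $[(1+rs)^{-1},(1+s)^{-1}]$. Thus $s-o_P(1)\le u_j\le rs+o_P(1)$ uniformly, where $s$ depends on $k$ but not on $j$. ∎

**Proof of Theorem 1(c).** By decreasing $r$, we may assume that $2<r\le2.02$. Set
$$\tau=\frac{r-2}{2r},\qquad b=r(1-\tau),\qquad c_0=\tau/b<1.$$
Take independent Gaussian covariates, with variance 1 on a set $J$ of size $\lceil\sqrt n\rceil$ and variance $r$ elsewhere. Fix $\gamma_0\in\Gamma$ and let
$$Y=\sqrt{\gamma_0}\,(X\mu+\zeta),\qquad\mu=\sqrt{\tau/|J|}\;\mathbf 1_J,$$
where $\zeta$ is orthogonal to the columns of $X$ and $\|\zeta\|^2=(1-\tau)n$. The vector $\zeta$ adds the same amount to every $\mathcal F_k(t,\gamma)$, so the labels are diffuse by Lemma 4.

Let $S$ be the first $\lfloor cn\rfloor$ covariates. Then $\|\mu_S\|^2\to bc$, $H=\delta_r$ and $q=c\,p(rs)$. By Lemmas 2 and 3,
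$$\mu_S^\top A^\top\tilde GA\mu_S=t^{-1}\mu_S^\top(I-G)\mu_S\to bc\,(1-q)(1-p(s)).$$
The omitted part of $X\mu$ is independent Gaussian noise, with variance tending to $\tau-bc$. It contributes $(\tau-bc)(1-q)$, and the cross term vanishes. Therefore
$$\frac2n\mathcal F_{\lfloor cn\rfloor}\to\frac{\gamma_0}\gamma(1-x)+\log(2\pi\gamma)+c\log(1+rs)+\varphi(q),\qquad x=\tau q+bc\,p(s)(1-q).\tag7$$

Let $h_c(s)=\log(1+rs)-x/c$, which is affine in $c$. Then $h_c(0)=0$, and differentiation gives
$$h_c'(s)=r\,\frac{(bc-\tau)\big(2s+(1+r)s^2\big)+\frac12r(3-r)s^2+rs^3}{(1+s)^2(1+rs)^2}.\tag8$$
In particular, $h_0(s)<0$ for small $s>0$. For such an $s$ and $\gamma=\gamma_0$, the limit (7) is $\log(2\pi e\gamma_0)+c\,h_0(s)+O(c^2)$. The tuned limit is thus strictly below $\log(2\pi e\gamma_0)$ for small $c>0$.

It remains to show that (7) is at least $\log(2\pi e\gamma_0)$ when $c=c_0$. Its minimum over all $\gamma>0$ is
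$$\log(2\pi e\gamma_0)+c_0h_{c_0}(s)+\varphi(q)-\varphi(x).$$
Write $p=p(s)$. By (8), $h'_{c_0}(s)\ge\frac{3-r}2s^2(1+s)^{-4}$, so
$$c_0h_{c_0}(s)\ge\frac\tau r\cdot\frac{3-r}6p^3\ge0.08\,\tau p^3.$$
Since $q\le p$, we have $x\le2\tau p\le\frac12$. Also,
$$x-q\le\tau p-(1-\tau)q=\tau\Big(\frac s{1+s}-\frac s{1+rs}\Big)\le2\tau p^2.$$
By convexity, $\varphi(x)-\varphi(q)\le2x(x-q)_+\le8\tau^2p^3$. As $8\tau<0.04$, the claim follows. ∎

The same computation shows why diffuseness is needed. Let $Y$ be one column of a white Gaussian design, and fix $\gamma$. If that column lies in $S$, the limit of $2\mathcal F/n-\log(2\pi\gamma)$ is
$$\frac{1-q}{\gamma(1+s)}+c\log(1+s)+\varphi(q).$$
Its minimum over $s$ is positive for each $c>0$ and tends to zero as $c\to0$. The curve therefore rises by order $n$ with probability bounded away from zero.

**Proof of Theorem 2.** Permuting columns preserves the law of $U$, so we may apply Proposition 1.

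The first $k$ columns $U_k$ have the same law as $U_kO$, where $O$ is an independent Haar $k\times k$ matrix. This substitution sends $G$ to $O^\top GO$ and $w$ to $O^\top w$. By concentration on the sphere, each of the events
$$|G_{jj}-k^{-1}\operatorname{tr}G|>x,\qquad|w_j|>x\|w\|$$
has probability at most $2e^{-kx^2/C}$. A union bound over $j$ and $k\ge\epsilon n$ gives (ii) with $r=1$. With Lemma 1, it also gives diffuseness.

For (i), write $U_k=W(W^\top W)^{-1/2}$ with $W$ standard Gaussian. Let $V$ contain the leading $\lceil n/B\rceil$ right singular vectors of $X$. Then
$$s_{\min}(XU_k)\ge\sqrt{n/B}\;s_{\min}(V^\top W)/\|W\|_{\rm op}.$$
For $k=\lfloor\epsilon'n\rfloor$ with $\epsilon'$ small, this is at least $\sqrt n/C$ with probability tending to one. ∎

**Proof of Theorem 3.** (a) The derivative of $\log L(e^x)$ is $a/L$, so concavity means that $\omega$ is nondecreasing. In that case $\omega$ is strictly increasing, being analytic and nonconstant. A minimizer of (5) at $c$ then gives a strictly smaller value at every $c'>c$. If concavity fails, there are $1<c<c'$ with $\omega(1/c)<\omega(1/c')$, and (6) applies.

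(b) Define
$$Q(u,\theta)=\log(1+u)-\frac{2\theta u}{1+u}+\frac{\theta^2u}{(1+u)^2}=\frac u{(1+u)^2}(\theta-\theta_-(u))(\theta-\theta_+(u)).$$
Concavity is the inequality $L\cdot sa'\le a^2$. Equivalently,
$$\min_\theta\int Q(s\sigma,\theta)\,\mathrm dH(\sigma)\le0\quad\text{for all }s>0.\tag9$$

The set of pairs defining $r_*$ is open, so its infimum is not attained. If $H$ is supported in $[1,r_*]$, the intervals $[\theta_-(s\sigma),\theta_+(s\sigma)]$ therefore intersect pairwise. They have a common point, which proves (9).

If $r>r_*$, choose $u,v$ with $v/u<r$ and $\theta_+(u)<\theta_-(v)$. Necessarily $u<v$. At a point $\theta$ strictly between these two roots, both $Q(u,\cdot)$ and $Q(v,\cdot)$ are positive, and their derivatives have opposite signs. Some convex combination of these convex quadratics has a positive minimum there. The corresponding mixture of $\delta_1$ and $\delta_{v/u}$ violates (9) at $s=u$.

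*Bounds on $r_*$.* Evaluation gives $\theta_+(0.17)<1.494<\theta_-(12.75)$, so $r_*<75$.

For the lower bound, note that $Q(0,\theta)=0$, and that $(1+u)^3\partial_uQ$ is a monic quadratic in $u$ with constant term $(\theta-1)^2$. Hence $\{u>0:Q(u,\theta)\le0\}$ is an interval, which starts at zero when $\theta=1$. Evaluation at the endpoints shows that it contains the following sets.

| $\theta$ | 1 | 1.18 | 1.3 | 1.42 | 1.555 | 1.757 | 2.1 |
|---|---|---|---|---|---|---|---|
| Set | (0, 2] | [0.04, 4.5] | [0.09, 7] | [0.14, 10] | [0.2, 15] | [0.3, 25] | [0.5, 50] |

Every interval $[u,50u]$ with $u\le1$ lies in one of these. For $u\ge1$, take $\theta=\frac32(1+u)$. Then
$$Q(u,\theta)=\log(1+u)-\tfrac34u<0,\qquad Q(50u,\theta)\le\log(1+50u)-2.8(1+u)<0.$$
Thus $r_*\ge50$.

(c) We check (9) with $u=s$ and $v=100u$. If $v\le2$, take $\theta=1$. Otherwise take $\theta=2(1+u)$, so that
$$Q(u,\theta)+Q(v,\theta)=\log[(1+u)(1+v)]-(1+u)m(v),\qquad m(v)=4p(v)\Big(1-\frac{1+u}{1+v}\Big).$$
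The function $m$ is increasing, with $m(2)=1.76$, $m(4)>2.5$ and $m(10)>3$. The logarithm is at most $\log5.2<1.76$ for $v\le4$, and at most $\log12.1<2.5$ for $v\le10$. For all $v$, it is at most $u+\log50+(v-49)/50<3(1+u)$. The sum is therefore negative for every $v\ge2$. ∎

**Proof of Theorem 4.** Here $a(s)=\varrho s+p(s)$ and $\omega(a(s))=b(s)/a(s)$, where $b(s)=\log(1+s)-p(s)$. Thus $\omega$ is positive on $(0,\infty)$ and tends to zero at both ends. The ratio
$$h(s)=\frac{b'(s)}{a'(s)}=\Big(\frac{1+\varrho}s+2\varrho+\varrho s\Big)^{-1}$$
first increases and then decreases. The derivative of $b/a$ has the sign of $ah-b$. This function vanishes at zero, has derivative $ah'$, and tends to $-\infty$. It changes sign exactly once, so $\omega$ increases strictly to its maximum at $a(s_*)$ and then decreases strictly.

Let $E(c)=2f_\gamma(c)-\log(2\pi e)$. By (5),
$$0<E(c)\le(1-\gamma)\,\omega((1-\gamma)/c),$$
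so $E$ tends to zero at both ends. It is continuous because $x\mapsto\omega(e^x)$ is uniformly continuous. Hence $E$ attains its maximum at some $c_\gamma\in(0,\infty)$.

Given $c_1<c_2<c_3$, let $q>0$ minimize (5) at $c_2$. The shape of $\omega$ gives $\omega(q/c_2)>\min\{\omega(q/c_1),\omega(q/c_3)\}$. Using the same $q$ at $c_1$ and $c_3$,
$$E(c_2)>\min\{E(c_1),E(c_3)\}.$$
The maximum is therefore unique, and $E$ is strictly monotone on each side of it.

Finally, let $c_*=1/a(s_*)$ and take $c_1<c_*<c_3$. By (6), $E(c_*)>\max\{E(c_1),E(c_3)\}$ for all small $\gamma$. This forces $c_\gamma\in(c_1,c_3)$, so $c_\gamma\to c_*$. ∎
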